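# On the size of weights for neighboring threshold gates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that for every $\varepsilon>0$ and all large $n$ there is a threshold function of $n$ variables with weights $n^{O(1/\varepsilon)}$ which, when changed on a single input, becomes a threshold function that needs weights $n^{(1/2-\varepsilon)n}$. No threshold function needs more than $n^{n/2}$. We also prove that some loss in the exponent is unavoidable when the original weights are bounded by a fixed polynomial.

keywords: Threshold function, integer weights, knapsack polytope.

AMS classification: 68R05

## 1 Introduction

A function $F:\{-1,1\}^n\to\{-1,1\}$ is a threshold function if it is the sign of an affine form $w_0+\sum_i w_ix_i$ that vanishes on no input. Such a form *realizes* $F$. The *weight* $W(F)$ is the least value of $\max_{0\le i\le n}|w_i|$ over integer realizations.

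The classical upper bound is $W(F)\le 2^{-n}(n+1)^{(n+1)/2}$ [11]. Håstad [10] matched it up to a subexponential factor when $n$ is a power of 2, and Alon and Vu [2] obtained the lower bound $n^{(1/2-o(1))n}$ for all $n$. Large weights disappear if one may alter a constant fraction of the truth table [12, 5].

We ask what happens when only one entry is altered. Call two threshold functions *neighbors* if they differ on exactly one input. How large can the weight of a neighbor of a function of polynomial weight be? The graph of neighbors was introduced by Zuev and has been studied for its degrees and distances (see [3]), but we have not seen this question raised.

There is reason to expect a polynomial answer. Put $x_0=1$, and suppose that the altered input $x$ minimizes $|w\cdot x|$. Then $nw-(w\cdot x)x$ realizes the new function, so the weights grow by a factor $O(n)$ only.

Other inputs behave very differently. For every $\varepsilon>0$ and all large $n$ we find neighbors $F$ and $G$ with
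$$W(F)\le n^{O(1/\varepsilon)}\qquad\text{and}\qquad W(G)\ge n^{(1/2-\varepsilon)n}.$$
We know of no earlier example of even a superpolynomial jump. Conversely, for fixed $c\ge1$ and large $n$, every neighbor of a function of weight at most $n^c$ has weight at most $n^{(1/2-\Omega(1/c^2))n}$. Thus a single input can take us from weight $W(n)$ to weight $n^{(1/2-o(1))n}$ if and only if $\log W(n)/\log n\to\infty$.

The construction has two further consequences. Håstad [10] suggested drawing a threshold function by choosing its weights uniformly from the unit sphere. Let $P(F)$ be the probability of obtaining $F$, with $w_0$ included among the random weights. We show that the smallest value of $P$ is $n^{-(1/2+o(1))n^2}$. Also, by [2], facets of 0/1 polytopes can need coefficients $n^{(1/2-o(1))n}$ (see [13]). We show that coefficients $n^{(1/2-\varepsilon)n}$ are needed already for knapsack polytopes with data of size $n^{O(1/\varepsilon)}$.

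Section 2 contains the construction and its consequences, and Section 3 the upper bound. Section 4 lists what remains open.

## 2 A neighbor requiring large weights

**Theorem 2.1** *There is an absolute constant $C$ such that for every $0<\varepsilon<1/2$ and all sufficiently large $n$ there are neighbors $F,G$ on $n$ variables with*
$$W(F)\le n^{C/\varepsilon},\qquad W(G)\ge n^{(1/2-\varepsilon)n},\qquad P(G)\le n^{-(1/2-\varepsilon)n^2}.$$

We first derive the statement about random weights.

**Corollary 2.2** *The minimum of $P$ over all threshold functions of $n$ variables is $n^{-(1/2+o(1))n^2}$.*

**Proof:** Theorem 2.1 gives the upper bound. If $w$ is an integer realization of weight $W$, then every unit vector within distance $\rho=1/(2(n+1)W)$ of $w/|w|$ realizes the same function. This cap has measure at least $(\rho/3)^{n+1}$, and we can take $W\le n^{n/2}$. ■

From now on we use variables in $\{0,1\}$, which changes weights by a factor $O(n)$ at most. In this section the constants in $O(\cdot)$ are absolute and $n$ is large in terms of $\varepsilon$. An integer is *small* if its absolute value is $n^{O(1)}$. Put
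$$r=\lceil 2/\varepsilon\rceil,\quad K=\lfloor (n/\log^2n)^{1/r}\rfloor,\quad m=K^r,\quad k=\lfloor (1-1/r)n/m\rfloor,\quad D=n^{(1/2-3/(2r))n}.$$

We will build a system of linear equations that forces one unknown to be $D$ times smaller than the norm of the solution, without forcing it to vanish. The equations will be so regular that a gate of polynomial weight can impose all of them. The altered input then demands that the tiny unknown be of noticeable size.

The regularity comes from halfspaces in bounded dimension. The following estimate is in the spirit of the discrepancy lower bounds for halfspaces [1].

**Lemma 2.3** *There are integers $t_\theta$ such that the 0/1 matrix $M$ with entries $M_{\theta x}=[\theta\cdot x\ge t_\theta]$, for $\theta,x\in\{0,\dots,K-1\}^r$, satisfies $|\det M|\ge(\sqrt m/(7rK))^m$.*

**Proof:** Let $\zeta=e^{2\pi i/K}$. The determinant of the Fourier matrix $(\zeta^{\theta\cdot x})$ has absolute value $m^{m/2}$. We have
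$$\zeta^{\theta\cdot x}=\sum_{t=0}^{rK^2}c_t[\theta\cdot x\ge t],$$
where $c_0=1$ and $c_t=\zeta^t-\zeta^{t-1}$ for $t\ge1$. Here $\sum|c_t|\le1+2\pi rK\le7rK$. Expand the determinant by linearity in each row and take the largest of the resulting determinants. ■

Next we turn a large determinant into a large denominator. Random perturbations are used for related purposes in computing Smith forms [7].

**Lemma 2.4** *Let $T$ be a nonsingular $m\times m$ integer matrix with entries of absolute value at most $2^n$. There is a diagonal matrix $N$ with small entries such that $T-N$ is nonsingular and $\mathbf 1^T(T-N)^{-1}\mathbf 1$, in lowest terms, has denominator at least $|\det T|\,n^{-O(m)}$.*

**Proof:** Let $Q=n^4$ and $N=N_0+\nu I$, where $\nu$ and the diagonal entries of $N_0$ are independent and uniform in $\{1,\dots,Q\}$. Put
$$\chi(t)=\det(tI+N_0-T),\qquad \pi(t)=\mathbf 1^T\operatorname{adj}(tI+N_0-T)\mathbf 1 .$$
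The number in the lemma is $-\pi(\nu)/\chi(\nu)$.

If $a\neq0$, at most one integer $x\in[1,2Q]$ has $|a+bx|<|a|/(8Q)$. Indeed, there is none if $|b|\le|a|/(4Q)$, and otherwise the values are more than $|a|/(4Q)$ apart. Fix $\nu$ and insert the entries of $N$ into $-T$ one at a time. With probability at least $1-m/Q$ we get
$$|\chi(\nu)|\ge|\det T|(8Q)^{-m}.$$

The resultant $\rho$ of $\chi$ and $\pi$ is homogeneous of degree $m(m-1)$ in the entries of $N_0-T$. As a polynomial in $N_0$, its top part is its value for $T=0$. In that case $\pi=\chi'$, so the top part is a nonzero discriminant. Hence $\rho\ne0$ with probability at least $1-m^2/Q$. Also $\log|\rho|=O(n^3)$ when $\rho\ne0$.

Fix $N_0$ with $\rho\ne0$. The number $g=\gcd(\chi(\nu),\pi(\nu))$ divides $\rho$. For a prime $p$ extend the $p$-adic order to the algebraic numbers. The roots $\alpha$ of $\chi$ are algebraic integers, so
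$$\operatorname{ord}_pg\le\sum_\alpha\ \sum_{j=1}^{\operatorname{ord}_p\rho}[\operatorname{ord}_p(\nu-\alpha)>j-1].$$
Two integers $\nu$ satisfying the condition in brackets are congruent modulo $p^j$. The condition therefore has probability at most $p^{-j}+1/Q$, and
$$\mathbb E\log g\le m\sum_{p\mid\rho}\frac{\log p}{p-1}+\frac{m\log|\rho|}{Q}=O(m\log n).$$
Here the primes up to $n^3$ contribute $O(\log n)$ to the sum by Mertens' estimate, and the others contribute $O(1)$. By Markov's inequality $g\le n^{O(m)}$ with probability at least $1/2$. Thus some $N$ satisfies both estimates. ■

For a vector $z$ and a set $R$ write $z(R)=\sum_{i\in R}z_i$. We identify sets with their incidence vectors.

**Lemma 2.5** *There are a set $U$ of size $km+o(n)$, an element $*\in U$, and a family $\mathcal R$ of subsets of $U$ of rank at least $km$, such that*

1. *some $v\in\mathbb R^U$ has $v_*=1$ and $v(R)=0$ for all $R\in\mathcal R$;*
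2. *every $z\in\mathbb R^U$ satisfies $|z_*|\le n^{O(1)}\max_{R\in\mathcal R}|z(R)|+|z|/D$.*

**Proof:** Apply Lemma 2.4 to $T=(-M)^k$, whose entries are at most $m^k\le2^n$ in absolute value. By Lemma 2.3 the resulting denominator is at least
$$n^{(1/2-1/r)(1-1/r)n-o(n)}\ge D.$$
Consider the following system in unknowns $z^0,\dots,z^k\in\mathbb R^m$ and $z_\circ\in\mathbb R$:
$$Mz^l+z^{l+1}=0\quad(0\le l<k),\qquad z^k-Nz^0-z_\circ\mathbf 1=0. \tag{1}$$
Let $A$ be its matrix. The unknowns are indexed by a set $U_0$ consisting of $\circ$ and the pairs $(x,l)$. The pairs with a given $l$ form *block $l$*.

The system gives $z^0=z_\circ(T-N)^{-1}\mathbf 1$, so its kernel is a line. Let $v$ be a primitive integer vector on this line. Then $v_\circ$ is a nonzero multiple of our denominator, and $|v|\ge D$.

Choose an integer vector $b$ with $b\cdot v=1$ and write
$$b=A^T\lambda+v/|v|^2. \tag{2}$$
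Subtracting integer multiples of rows of $A$, we may assume that all entries of $\lambda$ lie in $[0,1)$. Then $b$ has small entries. (Short integer rows are adjoined to binary matrices in a similar way in [14].)

We express (1) and the form $b$ by sets of three kinds.

(a) The first $km$ equations of (1) correspond to the sets
$$\{(x,l):M_{\theta x}=1\}\cup\{(\theta,l+1)\}.$$
These are linearly independent.

(b) A set consisting of one new element and one or two old ones makes the new unknown equal to minus the sum of the old ones. With such sets we can negate, copy, add and double. Hence a combination of $s\le n$ unknowns with small coefficients can be computed using $O(s\log n)$ new elements. Compute in this way the left side of each of the last $m$ equations of (1), and include the singleton of the element that holds the result.

(c) Expand the positive and negative parts of $b$ in base $\lfloor\sqrt n\rfloor$. This writes $b$ as a small combination of $O(1)$ digit vectors $b'$ with entries in $[0,\sqrt n]$. Each $b'$ is the sum of its level sets $\{i\in U_0:b'_i\ge t\}$ for $1\le t\le\sqrt n$. Include each level set, enlarged by one new element. From these new elements compute the form $b$ by sets of kind (b), and call the resulting element $*$.

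We have added $O(m\log n)=o(n)$ elements. Extending $v$ by carrying out the computations gives property 1. If $|z(R)|\le\tau$ for all $R$, each computation has error $n^{O(1)}\tau$. So the restriction $z'$ of $z$ to $U_0$ has $\|Az'\|_1\le n^{O(1)}\tau$ and $|z_*-b\cdot z'|\le n^{O(1)}\tau$. Now (2) gives property 2. ■

Add two elements $u_1,u_2$ to $U$, extend $v$ to them by zero, and put
$$\mathcal R^+=\mathcal R\cup\{\emptyset,\{u_1\},\{u_2\},\{u_1,u_2,*\}\}.$$

**Lemma 2.6** *There are $q=O(r)$ affine forms $\ell_1,\dots,\ell_q$ with small coefficients, in $y\in\{0,1\}^U$ and $o(n)$ control bits $e$, such that $y\in\mathcal R^+$ if and only if some $e$ gives $\ell_j(y,e)\ge0$ for all $j$.*

**Proof:** It suffices to describe $O(1)$ subfamilies with union $\mathcal R^+$. Indeed, give each subfamily a bit $e_0$, require exactly one of these bits to be 1, and replace each of its inequalities $\ell\ge0$ by $\ell+(1-e_0)\max|\ell|\ge0$. An equation counts as two inequalities.

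We use two facts. First, number the elements of $U$ by distinct small integers, giving $(x,l)$ the number $lm+\iota(x)$ with $0\le\iota(x)<m$. A set of at most three elements is determined by its power sums of orders $0,1,2,3$. Second, if the elements $i$ carry vectors $a_i$, then a set $\{i:\theta\cdot a_i\ge t\}$ is determined by its size and the sum of its vectors. This is because it is the only set maximizing $\sum(\theta\cdot a_i-t')$, for $t'$ slightly below $t$.

The sets of kind (b) and the four extra sets form one subfamily. Take a control bit for each member and require exactly one of them to be 1. Require the four power sums of $y$ to equal those of the selected member. These are linear equations in $y$ and the control bits.

The sets of kind (c) belonging to one digit vector $b'$ are handled in the same way. We prescribe the size and the $b'$-sum of $y\cap U_0$, and the power sums of $y\setminus U_0$.

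There are too many sets of kind (a) to give each a control bit. Split them by the parity of $l$, and call the blocks of that parity *active*. Select $\theta$ and $l$ by separate groups of at most $m$ and $k$ bits. For each active block $i$, let $\mu_i$ be the number of elements of $y$ in that block plus a nonnegative integer written in $O(\log n)$ control bits. Require
$$\sum_i\mu_i\,i^a=m\,l^a\qquad(a=0,1,2).$$
These equations give $\sum\mu_i(i-l)^2=0$. They can thus be satisfied exactly when $y$ meets no active block other than $l$. Now prescribe the number of elements $(x,i)$ of $y$ in active blocks and the sum of their vectors $x$. These $r+1$ equations have right sides depending only on $\theta$, and they determine $y$ in block $l$. Finally require that $y$ has just one element outside the active blocks, with number $(l+1)m+\iota(\theta)$. ■

We now merge the inequalities into one equation by slack variables and the usual positional encoding. It is important that the slack variables are redundant.

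Choose a small number $B=2(2^\beta-1)$ that exceeds $n$ and all values of $4|\ell_j|$. Take a new bit $o$ and put
$$\ell_0'=Bo-\sum_iy_i,\qquad \ell'_j=\ell_j+(B-\ell_j(0,0))(1-o)\quad(1\le j\le q).$$
These forms are all nonnegative in exactly two cases: either $o=1$ and all $\ell_j\ge0$, or $o=0$, $y=\emptyset$ and $e$ is arbitrary. Their values are at most $3B/2$. Each of them takes the value $B$ at some solution with $y=\emptyset$.

For each $j$ take a register of $3\beta$ slack bits, three of each value $1,2,\dots,2^{\beta-1}$. Its total $\sigma_j$ can be any integer in $[0,3B/2]$. Let $\xi$ consist of $y,e,o$ and the slack bits, and put
$$E(\xi)=\sum_{j=0}^q(10B)^j(\sigma_j-\ell'_j),\qquad S=\{\xi:E(\xi)=0\}.$$
Then $\xi\in S$ if and only if $\sigma_j=\ell'_j$ for all $j$. So the sets $y$ occurring in $S$ are precisely the members of $\mathcal R^+$. The coefficients of $E$ are $n^{O(r)}$. Let $S_0$ be the part of $S$ on which $y_{u_1}=y_{u_2}=0$.

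**Lemma 2.7** *There is a small number $\Lambda$ with the following property. Let $Z$ be an affine form in $\xi$ with $|Z|\le\tau$ on $S_0$, and let $\|Z\|$ be the largest absolute value of a coefficient of a variable in $Z$. Then there is $z\in\mathbb R^U$ with $|z|\le n^{O(1)}\|Z\|$ and*
$$|Z(\xi)-z(y)|\le\Lambda\tau\qquad\text{for all }\xi\in S.$$

**Proof:** Fix $j$ and a point of $S_0$ with $\sigma_j=B$. We stay in $S_0$ if we fill register $j$ with any two bits of each value. We also stay in $S_0$ if we then replace the two bits of value $2^i$ by the third bit of value $2^{i+1}$. Each such change alters $Z$ by at most $2\tau$.

Let $\gamma_j$ be the coefficient of one bit of value 1. By induction on $i$, every bit of value $2^i$ has a coefficient within $(2^{i+2}-2)\tau$ of $2^i\gamma_j$. Hence on $S$ the contribution of the register is within $6B\tau$ of $\gamma_j\ell'_j$.

Replace each register by $\gamma_j\ell'_j$. We get a form $z(y)+Z'(e,o)$ that is within $6(q+1)B\tau$ of $Z$ on $S$, and $z$ has the stated size. The triples $(\emptyset,e,0)$ occur in $S_0$ for all $e$, and $(\emptyset,e',1)$ occurs for some $e'$. At these points $|Z'|\le(6(q+1)B+1)\tau$. Since
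$$Z'(e,1)=Z'(e,0)+Z'(e',1)-Z'(e',0),$$
three times this bound holds everywhere. ■

**Proof:** (Of Theorem 2.1) Let $L$ be a small number, one less than a power of 2, to be chosen below. An input consists of $\xi$ and two integers $a,a'\in[0,L]$ written in binary. This makes $km+o(n)<n$ bits, and we add unused control bits to reach exactly $n$. Let $F$ be the sign of
$$f=10L\,E(\xi)+2L(y_{u_1}+y_{u_2})+2(a-a')+1.$$
Then $W(F)\le n^{O(r)}$. Off $S$ the function is the sign of $E$. On $S_0$ it is positive exactly when $a\ge a'$. On $S\setminus S_0$ it is always positive.

Perturb $f$ so that it takes distinct values and still realizes $F$. Among inputs with $\xi\in S$ and $y=\{u_1,u_2,*\}$, let $p$ minimize $f$. On $S$ the form $v(y)$ equals 1 for this $y$ and 0 otherwise. Take $t$ slightly above $f(p)$ and $t'$ very large. Then $f-t\,v(y)+t'E$ realizes a function $G$ that differs from $F$ only at $p$.

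Consider any real realization of $G$ and write it as $Z(\xi)+\varphi(a)-\psi(a')$. Distribute the constant term so that
$$\min_{a\ge a'}\,(\varphi(a)-\psi(a'))=0,\qquad\text{and put}\qquad \tau=\min_{a<a'}\,(\psi(a')-\varphi(a)).$$
Since $G=F$ on $S_0$, we have $0<Z<\tau$ there. Let $z$ be given by Lemma 2.7.

Put $\Delta=\max_{a,a'}(\psi(a')-\varphi(a))$. From $\psi(a+1)\ge\varphi(a)+\tau\ge\psi(a)+\tau$ we get
$$\Delta\ge\psi(L)-\varphi(0)\ge L\tau.$$
At points of $S$ with $y=\{u_1\}$ or $y=\{u_2\}$ the function $G$ is positive for all $a,a'$, so $Z>\Delta$. Since $G(p)$ is negative, $Z<\Delta$ at $p$. Therefore
$$z_*=z(\{u_1,u_2,*\})-z_{u_1}-z_{u_2}\le-\Delta+3\Lambda\tau\le-(L-3\Lambda)\tau.$$
On the other hand $|z(R)|\le(\Lambda+1)\tau$ for all $R\in\mathcal R$, so Lemma 2.5 gives
$$|z_*|\le n^{O(1)}\tau+|z|/D.$$
The factor $n^{O(1)}$ does not depend on $L$. Choose $L$ to exceed it by at least $3\Lambda+1$. Then
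$$\tau\le|z|/D\le n^{O(1)}\|Z\|/D. \tag{3}$$

For an integer realization $\tau$ is a positive integer. Thus $W(G)\ge Dn^{-O(1)}\ge n^{(1/2-\varepsilon)n}$.

To estimate $P(G)$, let $w$ be a standard Gaussian vector of weights for the $\pm1$ variables. Its direction is uniform and independent of its length, and $|w|\le n$ with probability at least $1/2$. The differences of points of $S_0$ contain $km$ linearly independent integer vectors $d$. If $w$ realizes $G$ and $|w|\le n$, then (3) gives $|w\cdot d|\le n^{O(1)}/D$ for each of them. The covariance matrix of the variables $w\cdot d$ has a positive integer determinant, so their joint density is at most 1. Hence
$$P(G)\le2\,(n^{O(1)}/D)^{km}\le n^{-(1/2-2/r)n^2}.\qquad■$$

The same equation gives the result on polytopes. Complementing variables turns the inequality below into a knapsack constraint with nonnegative coefficients.

**Theorem 2.8** *For every $0<\varepsilon<1/2$ and all sufficiently large $n$ there is a linear inequality in $n$ variables, with integer coefficients of size $n^{O(1/\varepsilon)}$, with the following property. Every finite system of integer inequalities defining the convex hull of its 0/1 solutions has a coefficient of size at least $n^{(1/2-\varepsilon)n}$.*

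**Proof:** Pad $\xi$ to $n$ bits and take the inequality $E\ge0$. The set $S$ spans a face of the hull, and the points of $S$ with $v(y)=0$ span a smaller face. So some inequality $Z\ge0$ of the system is tight on the smaller face and has $Z\ge1$ at a point of $S$ with $y=\{u_1,u_2,*\}$. Lemma 2.7 with $\tau=0$ gives a vector $z$ that vanishes on $\mathcal R$ and at $u_1,u_2$, and has $z_*\ge1$. By Lemma 2.5, $|z|\ge D$. Hence $\|Z\|\ge Dn^{-O(1)}$. ■

## 3 An upper bound for neighbors

The exponent $1/2$ cannot be reached from weights bounded by a fixed polynomial, even if many inputs are altered.

**Theorem 3.1** *There is an absolute constant $\gamma>0$ such that the following holds for every $c\ge1$ and all sufficiently large $n$. If the threshold functions $F$ and $G$ differ on at most $2^{n^{1/9}}$ inputs and $W(F)\le n^c$, then $W(G)\le n^{(1/2-\gamma/c^2)n}$.*

As in the classical bound we use Cramer's rule and Hadamard's inequality. The gain comes from showing that almost all rows can be taken sparse.

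In this section implied constants may depend on $c$. Put $r=9c$, let $k$ be the least power of 2 with $k\ge64r^2$, and let $H$ be a Hadamard matrix of order $k$. Put $\delta=n^{-1/(10k)}$.

The first lemma is a lattice version of Forster's rescaling argument [9]. We use a standard consequence of Poisson summation (see [4]): the sum of $e^{-|x|^2/2}$ over a translate of a lattice is at most the sum over the lattice itself.

**Lemma 3.2** *Let $J_0$ be a set of at least $k/2$ columns of $H$, let $t$ be a sufficiently large integer, and let $\omega\in\mathbb Z^{J_0}$ satisfy $|\omega_j|\le t^r$. Then there are a row $g$ of $H$ and a nonzero $h\in\mathbb Z^{J_0}$ with $\omega\cdot h=0$ and $0\le g_jh_j\le O(t)$ for all $j\in J_0$.*

**Proof:** Put $\eta=1/(2\sqrt k)$. For $J\subseteq J_0$ and $s\in[1,t]^J$ let $\Theta(J,s)$ be the sum of $e^{-|x|^2/2}$ over the lattice
$$\Gamma=\{(h_j/s_j)_{j\in J}:\ h\in\mathbb Z^J,\ \omega\cdot h=0\}.$$
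Choose $J$ and $s$ to maximize
$$\Theta(J,s)\Big/\prod_{j\in J}3s_j^{1-\eta}.$$

The empty set gives the value 1. By the pigeonhole principle, $\Omega(t^{|J_0|-r-1})$ vectors $h\in\mathbb Z^{J_0}$ satisfy $\omega\cdot h=0$ and $\|h\|_\infty\le t$. So $J_0$, with all $s_j=t$, gives the value $\Omega(t^{\eta|J_0|-r-1})$. This exceeds 1 because $\eta|J_0|\ge2r$. Hence $J\ne\emptyset$.

If $s_j=1$, then splitting the sum according to $h_j$ gives
$$\Theta(J,s)\le\Theta(J\setminus\{j\},s)\sum_{i\in\mathbb Z}e^{-i^2/2}<3\,\Theta(J\setminus\{j\},s),$$
contrary to maximality. So every $s_j$ exceeds 1.

Let $X\in\Gamma$ be random with probabilities proportional to $e^{-|x|^2/2}$. Decreasing $s_j$ cannot increase our quotient, and differentiation gives $\mathbb EX_j^2\ge1-\eta$. The fact about translates gives
$$\mathbb Ee^{u\cdot X}\le e^{|u|^2/2}\qquad\text{for all }u. \tag{4}$$
Thus $\Sigma=I-\mathbb EXX^T$ is positive semidefinite, with diagonal entries at most $\eta$.

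Restrict the rows $g$ of $H$ to $J$. The columns are orthogonal, so the average of $g^T\Sigma g$ is $\operatorname{tr}\Sigma\le\eta k$. For a row that does not exceed the average, Cauchy–Schwarz gives $|(\Sigma g)_j|\le\eta\sqrt k=1/2$. Hence the vector $\mathbb E[(g\cdot X)X]=g-\Sigma g$ is within $1/2$ of $g$ in each coordinate.

By (4) there is a constant $A$, depending only on $k$, such that restricting this expectation to $|X|\le A$ changes each coordinate by at most $1/4$. We obtain a vector $u$ with $1/4\le g_ju_j\le2$ that lies in the span of the lattice vectors of length at most $A$. Every point of that span is within $kA$ of $\Gamma$. A lattice point $x$ this close to $8kAu$ has $0<g_jx_j\le17kA$. Take $h_j=s_jx_j$ on $J$ and $h_j=0$ elsewhere. ■

**Lemma 3.3** *Let $w\in\mathbb Z^n$ satisfy $|w_i|\le n^c$. Let $Y\subseteq\{0,1\}^n$ consist of at least $\sqrt n$ points with pairwise Hamming distances above $\delta n$. Then there are $y,y'\in Y$ and $\Omega(n^{1/8})$ nonzero vectors $d\in\{0,\pm1\}^n$, with disjoint supports of size $O(n^{1/8})$, each of which satisfies $w\cdot d=0$ and agrees with $y-y'$ on its support.*

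**Proof:** We start with Dudley's sampling argument [6]. Let $s=\lceil\delta^{-1}\ln n\rceil$ and keep only $s^k\le\sqrt n$ points of $Y$. With probability at least $1/2$, their restrictions to a random set of $s$ coordinates are distinct. In that case, by the Sauer–Shelah lemma, some $k$ of these coordinates are shattered, meaning that all $2^k$ patterns occur on them. Hence at least $\frac12(n/s)^k$ tuples $i_1<\dots<i_k$ are shattered.

For such a tuple and each row $g$ of $H$, choose two points $y^g,\bar y^g$ whose difference equals $g_j$ at $i_j$ for every $j$. There are at most $s^{2k^2}$ possible choices of these $2k$ points. Fix the most frequent choice, and put
$$I_j=\{i:\ y^g_i-\bar y^g_i=g_j\text{ for all rows }g\}.$$
These sets are disjoint, and
$$\prod_j|I_j|\ge\tfrac12\,(n/s^{2k+1})^k>n^{3k/4}.$$
So the set $J_0$ of those $j$ with $|I_j|\ge\sqrt n$ has at least $k/2$ elements.

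Let $a=\lceil5c\rceil$ and $j\in J_0$. Among the $a$-element subsets of $I_j$, some $\Omega(n^{a/2-c})$ have the same $w$-sum. This is more than $a!\,n^{a/4}$, so the sunflower lemma [8] gives a sunflower among them with at least $n^{1/4}$ petals. The petals are disjoint and nonempty, and they have a common $w$-sum $\omega_j$ with $|\omega_j|\le an^c$.

Apply Lemma 3.2 with $t=\lceil n^{1/8}\rceil$ to get $g$ and $h$. Form $d$ by taking $|h_j|$ petals from each $I_j$ with sign $g_j$. Then $w\cdot d=\omega\cdot h=0$. There are enough petals to do this $\Omega(n^{1/8})$ times disjointly. Take $y=y^g$ and $y'=\bar y^g$. ■

**Proof:** (Of Theorem 3.1) The affine forms $Z$ with $G(y)Z(y)\ge0$ for all inputs make up a pointed cone of dimension $n+1$. A sum of generators of $n+1$ linearly independent extreme rays lies in its interior, and so realizes $G$. It therefore suffices to bound an integer generator of each extreme ray.

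Let $Z(y)=v_0+v\cdot y$ generate such a ray, and let $S$ be the set of inputs where it vanishes. The differences of points of $S$ span $v^\perp$. Let $V$ be the span of all $d\in\{0,\pm1\}^n$ that have $v\cdot d=0$ and support of size at most $\delta n$. Divide $S$ into classes modulo $V$, and choose the lexicographically first point of each class. The chosen points have pairwise distances above $\delta n$.

Suppose that there are at least $2\sqrt n$ classes. Then $F$ is constant on at least $\sqrt n$ chosen points. Apply Lemma 3.3 to these points and the weights $w$ of $F$, obtaining $y,y'$ and vectors $d$.

None of these vectors has $v\cdot d=0$. Otherwise $y-d$ and $y'+d$ would be inputs in the classes of $y$ and $y'$ respectively, and one of them would precede the chosen point of its class.

So $v\cdot d$ has the same nonzero sign for $\Omega(n^{1/8})$ of the vectors. Let $d$ now be the sum of any nonempty collection of those. Since $w\cdot d=0$,
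$$F(y-d)=F(y)=F(y')=F(y'+d).$$
But $Z$ has opposite nonzero signs at $y-d$ and $y'+d$, so $G$ differs from $F$ at one of them. This gives $2^{\Omega(n^{1/8})}$ disagreements, a contradiction.

Thus $v^\perp$ has a basis of $\{0,\pm1\}$ vectors, all but $2\sqrt n$ of which have length at most $\sqrt{\delta n}$. By Cramer's rule and Hadamard's inequality, $v$ can be scaled to an integer vector with entries at most
$$(\delta n)^{n/2}\,n^{\sqrt n}=n^{(1/2-1/(20k)+o(1))n}.$$
For $y\in S$ the constant $v_0=-v\cdot y$ is then an integer at most $n$ times as large. Since $k\le128\cdot81\,c^2$, the theorem follows. ■

## 4 Final discussion

For large fixed $c$, the heaviest neighbors of functions of weight $n^c$ fall short of the exponent $1/2$ by an amount between orders $1/c^2$ and $1/c$. We have not closed this gap. The square enters in Lemma 3.2, where the Hadamard matrix must have order about $r^2$.

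We have made no attempt to optimize the constant in Theorem 2.1. It would be interesting to know the least $c$ for which a neighbor can have weight $n^{\Omega(n)}$.

Finally, we have shown that $G$ has one neighbor of polynomial weight. We do not know whether a function of weight $n^{\Omega(n)}$ can have only such neighbors.

## References

[1] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10:115–136, 1990.

[2] N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A*, 79:133–160, 1997.

[3] M. Anthony. Chamber geometry and specification numbers of Boolean threshold functions. arXiv:2606.29477, 2026.

[4] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 296:625–635, 1993.

[5] A. De, I. Diakonikolas, V. Feldman, and R. A. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *J. ACM*, 61(2), 2014.

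[6] R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 6:899–929, 1978.

[7] W. Eberly, M. Giesbrecht, and G. Villard. On computing the determinant and Smith form of an integer matrix. In *Proceedings of the 41st Symposium on Foundations of Computer Science*, pages 675–685, 2000.

[8] P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 35:85–90, 1960.

[9] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65:612–625, 2002.

[10] J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 7:484–492, 1994.

[11] S. Muroga. *Threshold Logic and Its Applications*. Wiley-Interscience, 1971.

[12] R. A. Servedio. Every linear threshold function has a low-weight approximator. *Comput. Complexity*, 16:180–209, 2007.

[13] G. M. Ziegler. Lectures on 0/1-polytopes. In *Polytopes: Combinatorics and Computation*, pages 1–41. Birkhäuser, 2000.

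[14] Positive discrepancy and the denominators of binary matrices. arXiv:2612.28495, 2026.
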